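# On Generating Almost Min-Transitive Kernels by Boolean Equivalence Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Every convex combination of Boolean equivalence relations is a kernel, and every min-transitive fuzzy equivalence relation is such a combination. This paper proves that the second fact is stable within the class of kernels. Suppose that a kernel on a finite set has values in the unit interval, equals one on the diagonal and violates min-transitivity by at most $\delta$. Then it differs in every entry by at most $C\delta$ from a convex combination of Boolean equivalence relations, where $C$ is an absolute constant. The linear rate is optimal, and positive-semidefiniteness cannot be omitted. The same construction shows that every finite $\delta$-hyperbolic metric of negative type is an $\ell_1$-pseudo-metric up to an additive error $O(\delta)$. If the kernel is instead to be approximated by a random min-transitive relation, in mean absolute deviation for each entry, then the worst-case error has the exact order $\delta\log\log(1/\delta)$ as $\delta\to0$.

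**Keywords:** kernel, triangular norm, fuzzy equivalence relation, random partition, capacity

## 1. Motivation

Moser (2006) studies kernels with values in $[0,1]$ and unit diagonal as fuzzy equivalence relations. He asks how the positive-semidefinite fuzzy equivalence relations can be characterized or constructed. For the minimum t-norm his paper contains a complete answer. The $\alpha$-cuts of a min-transitive relation are Boolean equivalence relations, and the relation is their average. For other t-norms he gives families of examples, which are also averages of Boolean equivalence relations. This raises the converse question. To what extent does a kernel with good transitivity properties have to arise from partitions?

The argument by $\alpha$-cuts does not survive any relaxation of min-transitivity. A relation on $n$ points that violates min-transitivity by at most $\delta$ is within $O(\delta\log n)$ of a min-transitive one, by the tree approximation of Gromov (1987). The dependence on $n$ is unavoidable, even for kernels. Estimates that do not involve $n$ are known for the *average* error over all pairs, see Chatterjee and Sloman (2021) and Yim (2026).

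We prove an estimate for *every* pair. Kernels as above with violation at most $\delta$ are averages of Boolean equivalence relations up to an error $O(\delta)$, whatever their size or rank. In the terminology of Charikar (2002), they are approximately the collision probabilities of a locality sensitive hash. Near the minimum t-norm, this answers the characterization question up to an error of optimal order.

The result has a geometric form. Goemans and Linial conjectured that metrics of negative type embed into $\ell_1$ up to a constant factor. Khot and Vishnoi (2015) disproved this, and the worst factor on $n$ points has order $\sqrt{\log n}$ by Naor and Young (2018) and Chang et al. (2024). We show that an additive version holds, with an error proportional to the hyperbolicity constant. For geodesic hyperbolic spaces of bounded growth, an additive approximation follows from Bonk and Schramm (2000), with an error that depends on the space. To our knowledge, no bound in terms of the hyperbolicity constant alone was known for metrics of negative type.

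Section 2 collects definitions and two classical tools. Section 3 states the representation theorems and reduces the main ones to a single construction, which is carried out in Section 4. The appendix treats random min-transitive relations and gives the examples that show optimality.

## 2. Prerequisites

Throughout, $\mathcal X$ is a finite non-empty set. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, which may change from line to line. We write $a_+=\max(a,0)$.

### 2.1 Kernels and Partition Kernels

**Definition 1** *A* kernel *is a symmetric positive-semidefinite function $k:\mathcal X^2\to\mathbb R$. It is* normalized *if its values lie in $[0,1]$ and $k(x,x)=1$ for all $x$. A* partition kernel *is a function $E(x,y)=\mathbb P(x\sim y)$, where $\sim$ is a random equivalence relation on $\mathcal X$.*

Partition kernels are normalized kernels (Moser, 2006, Lemma 14). The following example is standard.

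**Lemma 2** *For every map $h$ from $\mathcal X$ to a Hilbert space, $\exp(-\|h(x)-h(y)\|)$ is a partition kernel.*

**Proof.** Finite Euclidean sets embed isometrically into $\ell_1$. Hence $\|h(x)-h(y)\|=\sum_S\lambda_S|\mathbf 1_S(x)-\mathbf 1_S(y)|$ with $S\subseteq\mathcal X$ and $\lambda_S\ge0$ (Deza and Laurent, 1997). Select each $S$ independently with probability $1-e^{-\lambda_S}$, and call two points equivalent if no selected set separates them. ■

### 2.2 The Defect of Transitivity

For a t-norm $T$, a *$T$-equivalence* is a symmetric function $E:\mathcal X^2\to[0,1]$ with unit diagonal and $T(E(x,y),E(y,z))\le E(x,z)$. The minimum t-norm is denoted by $T_M$.

**Definition 3** *The* defect *$\delta(k)$ of a symmetric function $k:\mathcal X^2\to\mathbb R$ is the least $\delta\ge0$ such that*
$$\forall x,y,z\in\mathcal X:\quad k(x,z)\ge\min(k(x,y),k(y,z))-\delta.$$
*The defect of a t-norm is $\delta(T)=\sup_a\,(a-T(a,a))$.*

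By monotonicity of $T$, every $T$-equivalence has defect at most $\delta(T)$. For example, the Yager t-norm with additive generator $(1-a)^p$ has defect $1-2^{-1/p}$.

### 2.3 Two Results from Metric Geometry

**Theorem 4 (Frink, 1937)** *Let $\rho:\mathcal X^2\to[0,\infty)$ be symmetric, vanish exactly on the diagonal and satisfy $\rho(x,z)\le2\max(\rho(x,y),\rho(y,z))$. Then there is a metric $d$ with $\rho/4\le d\le\rho$.*

**Theorem 5 (Minty, 1970)** *Let $h$ map a subset of a metric space $(\mathcal X,d)$ to a Hilbert space, with $\|h(x)-h(y)\|^2\le A\,d(x,y)$. Then $h$ extends to $\mathcal X$ subject to the same inequality.*

## 3. Representing Kernels by Boolean Equivalence Relations

The following statement replaces the decomposition into $\alpha$-cuts. Its proof occupies Section 4.

**Theorem 6** *Let $k:\mathcal X^2\to[0,\infty)$ be a kernel with $\delta(k)\le1/8$, and let $M=\lceil\max k\rceil$. Then there are subsets $\mathcal X_t\subseteq\mathcal X$ and random equivalence relations $\sim_t$ on $\mathcal X_t$, $0\le t\le M$, such that*
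$$\forall x,y\in\mathcal X:\quad\Big|k(x,y)-\sum_{t=0}^M\mathbb P(x\sim_ty)\Big|\le C.$$
*Here $x\sim_ty$ is false unless both points belong to $\mathcal X_t$.*

Since the error does not grow with $M$, rescaling gives the main result.

**Theorem 7** *For every normalized kernel $k$ there is a partition kernel $E$ with*
$$\max_{x,y}|k(x,y)-E(x,y)|\le C\,\delta(k).$$
*In particular, for every t-norm $T$, each positive-semidefinite $T$-equivalence is within $C\delta(T)$ of a partition kernel.*

**Proof.** If $\delta(k)=0$, take the $\alpha$-cut of $k$ at a uniformly random $\alpha$. Otherwise apply Theorem 6 to $\Lambda k$, where $\Lambda=1/(8\delta(k))$. Extend each $\sim_t$ to $\mathcal X$ by singleton classes and choose $t$ uniformly. The resulting partition kernel satisfies $|\Lambda k-(M+1)E|\le C$ off the diagonal, and $|M+1-\Lambda|\le2$. ■

The rate is optimal (Appendix A.2). A small defect alone is not sufficient (Appendix A.3), and $E$ cannot in general be chosen $T_M$-transitive (Appendix A.4).

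**Corollary 8** *Let $R:\mathcal X^2\to[0,1]$ be symmetric with unit diagonal. Let $\kappa$ and $\pi$ be its distances, in the maximum norm, from the normalized kernels and from the partition kernels. Then $\kappa\le\pi\le C(\kappa+\delta(R))$.*

**Proof.** The first inequality is clear. A nearest normalized kernel has defect at most $\delta(R)+2\kappa$, so Theorem 7 gives the second. ■

For a metric $\rho$ and a base point $o$, the Gromov product is
$$(x|y)=\tfrac12\big(\rho(x,o)+\rho(y,o)-\rho(x,y)\big).$$
The metric has *negative type* if and only if this function is a kernel (Deza and Laurent, 1997). It is *$\delta$-hyperbolic* at $o$ if this function has defect at most $\delta$.

**Theorem 9** *Let $\delta>0$.*

*(i) For every kernel $k:\mathcal X^2\to[0,\infty)$ with $\delta(k)\le\delta$ there are subsets $S_x$ of a finite set with a measure $m$ such that $|k(x,y)-m(S_x\cap S_y)|\le C\delta$ for all $x,y$.*

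*(ii) For every metric $\rho$ on $\mathcal X$ that has negative type and is $\delta$-hyperbolic at some point, there is $F:\mathcal X\to\ell_1$ with $\big|\rho(x,y)-\|F(x)-F(y)\|_1\big|\le C\delta$ for all $x,y$.*

**Proof.** Apply Theorem 6 to $k/(8\delta)$. For $S\subseteq\mathcal X$, give the pair $(t,S)$ the mass $8\delta\,\mathbb P(S\text{ is a class of}\sim_t)$. The sets $S_x=\{(t,S):x\in S\}$ satisfy (i). For (ii), apply (i) to the Gromov product, put $F(x)=\mathbf 1_{S_x}\in L_1(m)$ and use $\rho(x,y)=(x|x)+(y|y)-2(x|y)$. ■

Theorem 7 concerns the mean of a random relation. One may ask for more, namely a random $T_M$-equivalence whose individual entries stay close to those of $k$. This costs a doubly logarithmic factor.

**Theorem 10** *Let $0<\delta\le1/100$ and let $k$ be a normalized kernel with $\delta(k)\le\delta$. Then there is a random $T_M$-equivalence $U$ with*
$$\max_{x,y}\mathbb E|U(x,y)-k(x,y)|\le C\,\delta\log\log(1/\delta).$$
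*For all sufficiently small $\delta$, this bound is optimal up to the constant.*

The proof is given in Appendices A.1 and A.3.

## 4. Constructing the Equivalence Relations

Fix $k$ and $M$ as in Theorem 6. We measure the neighborhood of a point at each level of similarity by a capacity. Where the capacity is large, averaging in feature space yields a good partition. This is the only place where positive-semidefiniteness is used. Where the capacity is small, we use nested random clusters. These may join two points too late, and we make up for the delay by occasionally joining their clusters at lower levels.

Equilibrium measures and the maximum principle are classical tools of potential theory, see Fuglede (1960), and Lyons (1990) for trees. Choosing the first point of a ball in a random order goes back to Broder (1997) and Călinescu et al. (2005).

### 4.1 Levels and Capacities

Put $D(x,y)=M-k(x,y)$ for $x\ne y$, and $D(x,x)=M-\max_yk(x,y)$. Since $k(x,x)\ge k(x,y)-1/8$, we have $|k-(M-D)|\le1/8$. Moreover,
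$$0\le D(x,x)\le D(x,y)\le M,\qquad D(x,z)\le\max(D(x,y),D(y,z))+\tfrac18.\tag{1}$$
Along a chain of three steps, the loss in (1) is at most $1/4$. All inclusions between balls below follow from (1).

*Levels* are integers. Define
$$B(x,r)=\{y:D(x,y)\le r\},\qquad\mathcal X_t=\{x:D(x,x)\le t\}.$$
Note that $B(x,t)\subseteq\mathcal X_t$, and that $B(x,t)$ is empty unless $x\in\mathcal X_t$. A non-negative measure $\mu$ on $\mathcal X$, of total mass $|\mu|$, has the *potential*
$$\Phi_r\mu(z)=\sum_w(r-D(z,w))_+\,\mu(w)=\int_{-\infty}^r\mu(B(z,a))\,da.$$
Clearly $\Phi_r\mu\le\Phi_{r+j}\mu\le\Phi_r\mu+j|\mu|$ for $j\ge0$. The *capacity* of $x$ at level $t$ is
$$c(x,t)=\max\{|\mu|:\ \operatorname{supp}\mu\subseteq B(x,t),\ \Phi_{t+1}\mu\le1\text{ on }\mathcal X\}.$$
Thus every measure $\mu$ on $B(x,t)$ satisfies
$$|\mu|\le c(x,t)\max\Phi_{t+1}\mu.\tag{2}$$

**Lemma 11** *(i) We have $c(x,t)\le1$, and $c(x,t)>0$ exactly for $x\in\mathcal X_t$. If $c(x,t)<1/2$, then $B(x,t)\subseteq\mathcal X_{t-1}$.*

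*(ii) If $x=y$ or $D(x,y)\le t+7/8$, then*
$$c(y,t)\le c(x,t+1)(1+c(y,t))\le2c(x,t+1).$$

**Proof.** (i) A measure on $B(x,t)$ satisfies $\Phi_{t+1}\mu(x)\ge|\mu|$. Small point masses give positivity. If $w\in B(x,t)\setminus\mathcal X_{t-1}$, then the mass $1/2$ at $w$ has potential at most $1$.

(ii) Since $B(y,t)\subseteq B(x,t+1)$, we may apply (2) at level $t+1$ to a measure attaining $c(y,t)$. ■

Let $\nu_s$ maximize $2|\nu|-\sum_z\nu(z)\Phi_{s-1/2}\nu(z)$ over the measures on $\mathcal X_{s-1}$. A maximizer exists because the quadratic form has non-negative coefficients and a positive diagonal. The first-order conditions give $\Phi_{s-1/2}\nu_s\ge1$ on $\mathcal X_{s-1}$, with equality on the support.

If $z'$ minimizes $D(z,\cdot)$ over the support, then $D(z',w)\le D(z,w)+1/8$ for all $w$ in the support. Consequently,
$$\Phi_{s-1/2}\nu_s\ge1\ \text{ on }\mathcal X_{s-1},\qquad\Phi_{s-5/8}\nu_s\le1\ \text{ on }\mathcal X.\tag{3}$$

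**Lemma 12** *Let $t\le s$.*

*(i) If $c(x,t)\le1/4$, then $\nu_s(B(x,t))\le2c(x,t)$.*

*(ii) If $\sum_{\tau=t+1}^sc(x,\tau)\le1/4$, in particular if $s=t$, then $\nu_s(B(x,t-\frac38))\ge\frac12c(x,t-1)$.*

**Proof.** (i) By (2) and (3), the mass $m=\nu_s(B(x,t))$ satisfies $m\le c(x,t)(1+2m)$.

(ii) For $z\in B(x,t-1)$, part (i) and (3) give
$$\Phi_{t-1/2}\nu_s(z)\ge1-\sum_{\tau=t+1}^s\nu_s(B(z,\tau-\tfrac12))\ge1-\sum_{\tau=t+1}^s\nu_s(B(x,\tau))\ge\tfrac12.$$
Let $\mu$ attain $c(x,t-1)$. The potential $\Phi_{t-1/2}\mu$ is at most $1$ and vanishes outside $B(x,t-3/8)$. By symmetry of $D$,
$$\tfrac12|\mu|\le\sum_z\mu(z)\Phi_{t-1/2}\nu_s(z)=\sum_w\nu_s(w)\Phi_{t-1/2}\mu(w)\le\nu_s(B(x,t-\tfrac38)).\qquad■$$

We shall use the following elementary estimate twice. Let $w_i\ge0$ and $c_i>0$ satisfy $\sum_{i:c_i\le a}w_i\le4\min(a,b)$ for all $a>0$. Then, for $0<p<1$,
$$\sum_iw_ic_i^{-p}\le\int_0^\infty4\min(\xi^{-1/p},b)\,d\xi=\frac{4b^{1-p}}{1-p}.\tag{4}$$

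Put $\eta=1/64$ and define the annuli $A_s(y)=B(y,s)\setminus B(y,s-2)$.

**Lemma 13** *If $y\in\mathcal X_t$ and $\sum_{s=t}^\sigma c(y,s)\le\eta$, then*
$$\sum_{s=t}^\sigma c(y,s)^{-1/2}\,\nu_s(A_s(y))\le1.$$

**Proof.** Let $\mu_s$ be the restriction of $\nu_s$ to $A_s(y)$, and let $m_j=\sum_{s=t}^j|\mu_s|$.

If $\Phi_{s-3}\mu_s(z)>0$, then $s-17/8<D(y,z)\le s+1/8$ by (1). For a given $z$ this holds for at most three levels $s$. Hence $\sum_s\Phi_{s-3}\mu_s\le3$ by (3). For $t\le j\le\sigma$, applying (2) to $\sum_{s=t}^j\mu_s$ gives
$$m_j\le c(y,j)\Big(3+\sum_{s=t}^j(j+4-s)|\mu_s|\Big)=c(y,j)\Big(3+4m_j+\sum_{i=t}^{j-1}m_i\Big).$$
Since $3+4\eta\le4(1-4\eta)$, induction yields $m_j\le4c(y,j)$.

Given $a>0$, use this for the largest $j\le\sigma$ with $c(y,j)\le a$. The masses $|\mu_s|$ with $c(y,s)\le a$ therefore sum to at most $4\min(a,\eta)$. Now apply (4) with $p=1/2$. ■

### 4.2 Points of Large Capacity

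Apply Theorem 4 to the function that equals $2^{8D}$ off the diagonal. We obtain a metric $d$ with
$$\tfrac14\,2^{8D(x,y)}\le d(x,y)\le2^{8D(x,y)}\qquad(x\ne y).$$
Define
$$R_t=\{x:c(x,t)>\tfrac14\},\qquad\chi_t(x)=\big(1-2^{-8t}d(x,R_t)\big)_+,$$
with $\chi_t=0$ if $R_t$ is empty. Then
$$|\chi_t(x)-\chi_t(y)|\le2^{8(D(x,y)-t)}.\tag{5}$$
Every point $x$ of $Y_t=\{\chi_t>0\}$ satisfies $D(x,w)\le t+1/4$ for some $w\in R_t$. By Lemma 11(ii),
$$x\in Y_t\ \Longrightarrow\ c(x,t+1)>\tfrac18.\tag{6}$$

**Lemma 14** *For each $t$ there is a partition kernel $L_t$ on $\mathcal X$ such that*
$$1-L_t(x,y)\le C\,2^{4(D(x,y)-t)}\quad(x,y\in\mathcal X),\qquad L_t(x,y)\le Ce^{-\sqrt{(D(x,y)-t)_+}}\quad(x,y\in Y_t).$$

**Proof.** We may assume $Y_t\ne\emptyset$. For $x\in Y_t$, choose $w$ as above and normalize a measure attaining $c(w,t)$. This gives a probability measure $\mu_x$ on $B(x,t+1/2)$ with $\Phi_{t+1}\mu_x\le4$.

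Let $\bar D(x,y)$ be the mean of $D$ under $\mu_x\otimes\mu_y$. The potential bound gives $\bar D(x,y)\ge t-3$. By (1), we have $\bar D(x,y)\le\max(D(x,y),t+1/2)+1/4$. If $D(x,y)>t+3/4$, then also $\bar D(x,y)\ge D(x,y)-1/4$. Therefore
$$|\bar D(x,y)-\max(D(x,y),t)|\le4.$$
Write $k(x,y)=\langle f(x),f(y)\rangle$ and put $h(x)=\sum_z\mu_x(z)f(z)$. Since $D(x,x)\le t+1/4$ on $Y_t$, expanding the square gives
$$\|h(x)-h(y)\|^2=2(D(x,y)-t)_++O(1)\qquad(x,y\in Y_t).\tag{7}$$

Choose a maximal subset of $Y_t$ whose mutual $d$-distances are at least $2^{8t}$. On this subset, (7) implies $\|h(x)-h(y)\|^2\le C2^{-8t}d(x,y)$. Let $\hat h$ be an extension from the subset to $\mathcal X$ as in Theorem 5. Comparing with a nearest point of the subset shows that $\|\hat h-h\|\le C$ on $Y_t$. By Lemma 2, $L_t(x,y)=\exp(-\|\hat h(x)-\hat h(y)\|)$ has the required properties. ■

### 4.3 Nested Clusters

Independently for each $t$, order the support of $\nu_t$ by independent exponential clocks with rates $\nu_t(z)$. The first point of a set of positive measure is then distributed proportionally to $\nu_t$.

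We define centers $z_t(x)\in B(x,t)$ for $x\in\mathcal X_t$ recursively. If $x\notin\mathcal X_{t-1}$, let $z_t(x)=x$. Otherwise let $z_t(x)$ be the first point of $B(z_{t-1}(x),t-1/8)$. This ball lies in $B(x,t)$, and it has positive measure by Lemma 12(ii).

The fibers of $z_t$ are the *clusters* of level $t$. Each cluster is contained in one of the next level, and $D\le t+1/8$ within a cluster of level $t$.

For $x\in\mathcal X_{t-1}$, let $G(x,t)$ be the event that the first point of $B(x,t)$ lies in $B(x,t-3/8)$. These events are independent for different $t$. For $y\in B(x,t-3/8)\cap\mathcal X_{t-1}$ we have $D(x,z_{t-1}(y))\le t-1/4$, so that
$$B(x,t-\tfrac38)\subseteq B(z_{t-1}(y),t-\tfrac18)\subseteq B(x,t).$$
It follows that
$$\text{on }G(x,t),\text{ the cluster of }x\text{ at level }t\text{ contains }B(x,t-\tfrac38)\cap\mathcal X_{t-1}.\tag{8}$$
By Lemma 12,
$$\mathbb P(G(x,t))\ge\frac{c(x,t-1)}{4c(x,t)}\qquad\text{if }0<c(x,t)\le\tfrac14.\tag{9}$$

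We now label the points of $\mathcal X_t$ provisionally. Independently of the clusters and of each other, draw $\xi$ uniformly from $(0,1)$ and a random partition representing $L_t$. A point with $\chi_t(x)>\xi$ is labeled by its class in this partition. Every other point is labeled by its cluster. Labels of the two kinds are regarded as different.

Let $b_t(x,y)$ be the probability, given all clusters, that $x$ and $y$ belong to $\mathcal X_t$ and have the same label. For $x\ne y$ define the *deficit*
$$e(x,y)=\sum_{t=\lceil D(x,y)\rceil}^M\big(1-\max(\chi_t(x),\chi_t(y))\big)\,\mathbf 1[z_t(x)\ne z_t(y)].$$

**Lemma 15** *Let $x\ne y$, $\ell=\lceil D(x,y)\rceil$ and $\vartheta=c(x,\ell+3)$. Then*
$$\Big|k(x,y)-\sum_{t=0}^Mb_t(x,y)-e(x,y)\Big|\le C,\qquad\mathbb E\,e(x,y)^2\le C\log^2(2/\vartheta).$$

**Proof.** For $t\ge\ell$, the sum of $b_t$ and the $t$-th term of $e$ is
$$\min(\chi_t(x),\chi_t(y))\,L_t(x,y)+1-\max(\chi_t(x),\chi_t(y)).$$
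By (5) and Lemma 14, this equals $1-O(2^{4(\ell-t)})$. The number of these levels is $k(x,y)+O(1)$. Below $\ell$, the points share a cluster at no more than one level, and the contributions of $L_t$ have a bounded sum by Lemma 14. This proves the first assertion.

Write $c_t=c(x,t)$. Call a level $t>\ell+3$ *poor* if $c_t\le1/4$, and *steady* if it is poor and $c_{t-1}\ge c_t/8$. By (8), $e(x,y)\le4+N$, where $N$ counts the poor levels before the first occurrence of an event $G(x,t)$ with $t>\ell+3$.

Consider $\varphi_t=(\log_2(1/c_t)-2)_+$. It vanishes at levels that are not poor. At a steady level it increases by at most $1$, by Lemma 11(ii). At any other poor level it decreases by at least $3$. If $j$ of the first $n$ poor levels are steady, then
$$0\le\varphi_{\ell+3}+j-3(n-j).$$
Thus $j\ge n/2$ when $n\ge\log_2(1/\vartheta)$. For these $n$, independence and (9) give $\mathbb P(N\ge n)\le(31/32)^{n/2}$. The second assertion follows. ■

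### 4.4 Making Up the Deficit

For clusters $u,v$ of level $t$, put $s=s(u,v)=\lceil\max_{u\times v}D\rceil$. Call the pair *admissible* if
$$s\ge t+2\qquad\text{and}\qquad\sum_{\tau=t}^sc(z,\tau)\le\eta\quad\text{for all }z\in u\cup v.$$
In this case $u\ne v$, and $D$ varies by at most $1/4$ on $u\times v$. Hence $u\subseteq A_s(y)$ for every $y\in v$. By (6), $\chi_t$ vanishes on $u\cup v$.

For admissible pairs define
$$q_t(v,u)=\Big(\max_{z\in u\cup v}c(z,s)\Big)^{-1/4}\nu_s(u),$$
and let $q_t(v,u)=0$ otherwise. Fix $y\in v$ and group the clusters $u$ according to $s(u,v)$. Lemma 13 then gives
$$\sum_uq_t(v,u)\le1.\tag{10}$$

Let $p_t(v,u)=\lambda_t(u,v)q_t(v,u)$, with symmetric factors $\lambda_t\in[0,1]$ to be chosen below. Using fresh independent randomness, modify the cluster labels as follows.

1. Each cluster becomes a *donor* or a *receiver* by a fair coin.
2. Each receiver $v$ selects at most one cluster, choosing $u$ with probability $p_t(v,u)$. This is possible by (10).
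3. If the selected cluster is a donor, then $v$ adopts its label.

Let $\sim_t$ be equality of the resulting labels. For points $x,y$ in different clusters $u,v$, the conditional probability of equal labels increases by
$$g_t(x,y)=\tfrac14\big(p_t(u,v)+p_t(v,u)\big)+\tfrac18\sum_wp_t(u,w)p_t(v,w).\tag{11}$$
We call the two terms the *direct* and the *indirect gain*. For all other pairs nothing changes, and we set $g_t(x,y)=0$.

Put $\Gamma_t=\sum_{\tau=t}^Mg_\tau$, and choose the factors in the order $t=M,M-1,\dots,0$. Since the clusters are nested, $\Gamma_{t+1}$ is constant on $u\times v$ for clusters $u,v$ of level $t$. For $u\ne v$, choose $\lambda_t(u,v)$ so that the direct gain equals
$$\min\Big\{\tfrac14\big(q_t(u,v)+q_t(v,u)\big),\ \big(\min_{u\times v}e-\Gamma_{t+1}\big)_+\Big\}.\tag{12}$$
The next two lemmas show that the total gain matches the deficit.

**Lemma 16** *For $x\ne y$ and every outcome of the clusters, $\Gamma_0(x,y)\le e(x,y)+2$.*

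**Proof.** Let $\ell=\lceil D(x,y)\rceil$. If $t\ge\ell$ and $g_t(x,y)>0$, then the $t$-th term of $e(x,y)$ equals $1$. Hence $\Gamma_\ell\le e$ at $(x,y)$. By (12), $\Gamma_t$ exceeds $\max(\Gamma_{t+1},e)$ by at most the indirect gain. It therefore suffices to prove
$$\sum_{t<\ell}\sum_wq_t(u_t,w)\,q_t(v_t,w)\le9,\tag{13}$$
where $u_t$ and $v_t$ are the clusters of $x$ and $y$ at the levels where both exist.

Two points $z,z'$ share a cluster at no more than $(s-7/8-D(z,z'))_+$ of the levels $t\le s-2$. Thus (3) implies, for every measure $\mu$ and every set $A$,
$$\sum_{t\le s-2}\ \sum_{\substack{w\subseteq A\\ w\text{ cluster of level }t}}\mu(w)\,\nu_s(w)\le\mu(A).\tag{14}$$
For a non-zero term of (13), write $s=s(u_t,w)$ and $s'=s(v_t,w)$. Then $w\subseteq A_s(x)\cap A_{s'}(y)$.

*Case $s,s'\ge\ell-1$.* Bound the product by the mean of the two squares. Since $t\le\ell-1$, admissibility gives $\sum_{\tau=\ell-1}^sc(x,\tau)\le\eta$ for every $s$ that occurs. By (14) and Lemma 13, the squares $q_t(u_t,w)^2$ sum to at most
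$$\sum_sc(x,s)^{-1/2}\nu_s(A_s(x))\le1.$$
The same holds for $y$, so this case contributes at most $1$.

*Case $s'\le\ell-2$.* Here (1) forces $\ell-1\le s\le\ell+2$. Fix a value of $s$ that occurs. By (14), its terms sum to at most
$$c(x,s)^{-1/4}\sum_{s'}c(y,s')^{-1/4}\,\nu_s\big(A_s(x)\cap A_{s'}(y)\big),\tag{15}$$
where all capacities involved are at most $\eta$.

Given $a>0$, consider the levels $s'$ in this sum with $c(y,s')\le a$, and let $\sigma$ be the largest. A point belongs to at most two annuli around $y$. By Lemma 12(i), the corresponding measures in (15) sum to at most
$$2\min\big(\nu_s(B(y,\sigma)),\,\nu_s(B(x,s))\big)\le4\min(a,c(x,s)).$$
By (4), expression (15) is at most $\frac{16}3c(x,s)^{1/2}\le1$. This case contributes at most $4$, and so does the symmetric case $s\le\ell-2$. This proves (13). ■

**Lemma 17** *For $x\ne y$ we have $\mathbb E\,(e(x,y)-\Gamma_0(x,y))\le C$.*

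**Proof.** Let $\ell$ and $\vartheta$ be as in Lemma 15. If $\vartheta>\eta/160$, that lemma already bounds $\mathbb E\,e(x,y)$. We therefore assume $\vartheta\le\eta/160$.

*Choice of levels.* Put $\gamma_\tau=c(x,\tau)+c(y,\tau)$. Lemma 11(ii) gives $\gamma_{\ell+2}\le4\vartheta$. Let $t_0$ be the least level with
$$\sum_{\tau=t_0}^{\ell+2}\gamma_\tau\le\eta/2.$$
At the first level where a point belongs to $\mathcal X_t$, its capacity is at least $1/2$. Hence $t_0$ exists and $x,y\in\mathcal X_{t_0-1}$.

By Lemma 11(ii), $c(z,\tau-1)\le c(z,\tau)/(1-c(z,\tau))$ for $z\in\{x,y\}$ and $t_0\le\tau\le\ell+2$. The product of the denominators is at least $1/2$. Therefore
$$\gamma_\tau\le8\vartheta\qquad(t_0-1\le\tau\le\ell+2).\tag{16}$$
Let $I=\{t_0,\dots,\ell-2\}$. By minimality of $t_0$,
$$\sum_{t\in I}\gamma_{t-1}\ge\eta/2-40\vartheta\ge\eta/4.$$
Fix $z\in\{x,y\}$ with $\sum_{t\in I}c(z,t-1)\ge\eta/8$, and put
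$$W=\sum_{t\in I}c(z,t-1)\,\mathbf 1_{G(z,t)}.$$
By (9) and the Cauchy–Schwarz inequality,
$$\mathbb EW\ge\sum_{t\in I}\frac{c(z,t-1)^2}{4c(z,t)}\ge\frac{(\eta/8)^2}{2\eta}=\frac\eta{128}.$$
Independence and (16) give $\operatorname{Var}W\le C\vartheta$. By Chebyshev's inequality,
$$\mathbb P(W<\eta/256)\le C\vartheta.\tag{17}$$

*The available gain.* Let $t\in I$, and let $u,v$ be the clusters of $x,y$ at level $t$. Then $s=s(u,v)\in\{\ell,\ell+1\}$, so $s\ge t+2$. For $w\in u\cup v$ and $\tau\ge t$, Lemma 11(ii) gives $c(w,\tau)\le2\gamma_{\tau+1}$. Thus the pair is admissible, and $c(w,s)\le16\vartheta$.

On $G(z,t)$, the cluster of $z$ contains $B(z,t-3/8)$, by (8) and Lemma 11(i). Lemma 12(ii) then yields
$$\tfrac14\big(q_t(u,v)+q_t(v,u)\big)\ge\tfrac1{16}\,\vartheta^{-1/4}\,c(z,t-1)\,\mathbf 1_{G(z,t)}.$$
Furthermore, $\min_{u\times v}e\ge e(x,y)-2$. Indeed, for each pair in $u\times v$ the sum defining $e$ includes all levels from $\ell+1$ to $M$. At these levels the indicators agree with those for $(x,y)$, and the weights differ by less than $1$ in total, by (5).

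*Comparison with the deficit.* Either the minimum in (12) is attained by its second entry for some $t\in I$, or it is attained by its first entry throughout $I$. In both cases, at $(x,y)$,
$$\Gamma_0\ge\min\big(e-2,\ \vartheta^{-1/4}W/16\big).$$
So $e-\Gamma_0\le2$ unless $W<\eta/256$ or $e>2^{-12}\eta\,\vartheta^{-1/4}$. By (17) and the Cauchy–Schwarz inequality,
$$\mathbb E(e-\Gamma_0)\le2+C\vartheta^{1/2}(\mathbb Ee^2)^{1/2}+C\vartheta^{1/4}\,\mathbb Ee^2.$$
The right-hand side is bounded by Lemma 15. ■

**Proof of Theorem 6.** For $x\ne y$ we have
$$\sum_{t=0}^M\mathbb P(x\sim_ty)=\mathbb E\Big(\sum_{t=0}^Mb_t(x,y)+\Gamma_0(x,y)\Big).$$
By Lemmas 15, 16 and 17, this is $k(x,y)+O(1)$. For $x=y$, the sum counts the levels $t\le M$ with $x\in\mathcal X_t$. Their number is $k(x,x)+O(1)$. ■

## 5. Conclusion

Among normalized kernels, the distance from the averages of Boolean equivalence relations is controlled linearly by a condition on triples of points. For t-norms close to the minimum, designing a transitive kernel therefore amounts, up to an error proportional to the defect, to choosing a distribution of partitions.

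The constants obtained here are large. The results are informative for small defects and give no useful numerical bound for the Product or Łukasiewicz t-norm. The best constant in Theorem 7 remains to be determined.

## Appendix A.

### A.1 Proof of the Upper Bound in Theorem 10

Apply the notation of Section 4 to $k/(8\delta)$. Then $M=\lceil1/(8\delta)\rceil$ and $\mathcal X_t=\mathcal X$ for $t\ge1$. For $2\le t\le M$, a point mass shows that $c(x,t-1)\ge1/M$.

For these $t$ we construct independent partitions $Q_t$. Points with $\chi_t(x)>\xi$ are labeled through $L_t$, as in Section 4.3. For the other points we use the random radius method of Călinescu et al. (2005) and Fakcharoenphol et al. (2004). Draw $\zeta$ uniformly from $[5/32,7/32]$, and label $x$ by the first point of $\{z:d(x,z)\le\zeta2^{8t}\}$ in the order given by $\nu_t$.

For $x\notin R_t$ put $F(a)=\nu_t\{z:d(x,z)\le a2^{8t}\}$. Lemma 12 gives $F(1/8)\ge1/(2M)$ and $F(1/4)\le1/2$. If $a=2^{-8t}d(x,y)\le1/32$, the first points chosen for $x$ and $y$ differ with probability at most
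$$\mathbb E\Big(1-\frac{F(\zeta-a)}{F(\zeta+a)}\Big)\le16\int_{5/32}^{7/32}\log\frac{F(\zeta+a)}{F(\zeta-a)}\,d\zeta\le32a\log M.$$
Together with (5) and Lemma 14, this gives
$$\mathbb P(Q_t\text{ separates }x,y)\le C\,2^{4(D(x,y)-t)}\log M\qquad(t\ge D(x,y)),\tag{18}$$
where the bound is trivial for $a>1/32$.

Labels of the second kind cannot agree if $D(x,y)>t+1/8$. By Lemma 14 there is therefore an absolute constant $C_1$ such that $Q_t$ separates $x$ and $y$ with probability at least $1/2$ whenever $t\le D(x,y)-C_1$.

Let $V(x,y)$ be the largest $t$ for which $Q_t$ separates $x$ and $y$, or $0$ if there is none. Then $U=1-V/M$ is a $T_M$-equivalence. Summing (18) gives $\mathbb E(V-D)_+\le C\log\log M$, and independence gives $\mathbb E(D-V)_+\le C$. Since $|1-D/M-k|\le1/M$, the bound follows. ■

### A.2 Example Showing That the Linear Rate Is Optimal

Let $0<\delta\le1$ and $\mathcal X=\mathbb Z_5\times\{1,\dots,N\}$ with $N\ge10/\delta$. For points with first coordinates $i,j$, let $k_0$ equal $1$ if $i=j$, equal $3/5$ if $i-j=\pm1$, and vanish otherwise. This is a kernel, since $1+\frac65\cos\frac{4\pi}5>0$. Hence $k=\delta k_0+(1-\delta)\mathbf 1[x=y]$ is a normalized kernel with defect at most $\delta$.

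Let $H$ equal $-1$ if $i-j=\pm1$ and $1$ otherwise. Horn's inequality states that $(\sum_ia_i)^2\ge4\sum_ia_ia_{i+1}$ for non-negative numbers indexed by $\mathbb Z_5$ (Hall and Newman, 1963). Applied to each equivalence class, it gives $\sum_{x,y}H(x,y)E(x,y)\ge0$ for every partition kernel $E$. On the other hand,
$$\sum_{x,y}H(x,y)k(x,y)=-\delta N^2+5N(1-\delta)\le-\delta N^2/2.$$
Consequently $\max|k-E|\ge\delta/50$.

### A.3 Examples from Expanders

There is $\beta>0$ such that, for all large even $n$, some 3-regular graph on $n$ vertices has at least $\beta|S|$ edges leaving each set $S$ with $|S|\le n/2$ (Hoory et al., 2006). For any partition of the vertices, the fraction of separated edges is then at least $\beta/3$ times the fraction of separated ordered pairs.

Let $\rho$ be the graph metric and $L=\frac12\log_2n$. Balls of radius $L$ have at most $3\sqrt n$ points, so at least half of all pairs satisfy $\rho\ge L$. Suppose that a random partition separates each edge with probability at most $\varepsilon$, and joins each pair with $\rho\ge L$ with probability at most $\varepsilon$. Then $\varepsilon\ge\beta(1-\varepsilon)/6$, that is,
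$$\varepsilon\ge\varepsilon_0:=\beta/(6+\beta).\tag{19}$$
Define $R(x,x)=1$ and
$$R(x,y)=\min\big\{1,\ \delta\,(\log_2(L/\rho(x,y)))_+\big\}\qquad(x\ne y).$$
The triangle inequality gives $\delta(R)\le\delta$.

*Positive-semidefiniteness cannot be omitted.* If $\delta\log_2L\ge1$, then $R=1$ on the edges. By (19), $R$ has distance at least $\varepsilon_0$ from all partition kernels, however small $\delta$ is.

*The lower bound in Theorem 10.* Choose an even $n\in[1/\delta,1/\delta+2]$ and put $w=\delta\log_2L$. For small $\delta$ we have $3\sqrt n\,w<1$. Then $R$ is diagonally dominant, and hence a normalized kernel. Suppose that a random $T_M$-equivalence $U$ satisfies $\mathbb E|U-R|\le a$ in every entry. By Markov's inequality, its cut at $w/2$ satisfies the hypotheses of (19) with $\varepsilon=2a/w$. Thus $a\ge\varepsilon_0w/2$, which has order $\delta\log\log(1/\delta)$. ■

### A.4 Example of a Kernel Far from All $T_M$-Equivalences

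Let $0<\delta<1$. On $\{0,\dots,n\}$ with $n\ge2^{1/\delta}$, define
$$k(x,y)=\big(1-\delta\log_2(1+|x-y|)\big)_+.$$
As a function of $|x-y|$, this is convex and decreases to zero, so $k$ is a kernel by Pólya's criterion. Its defect is at most $\delta$. If a $T_M$-equivalence $U$ is within $\varepsilon$ of $k$, then transitivity along $0,1,\dots,n$ gives $1-\delta-\varepsilon\le U(0,n)\le\varepsilon$. Hence $\varepsilon\ge(1-\delta)/2$.
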